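# Caustic formation and the firing threshold of an excitable system with slow recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excitable neuron with a single fixed point has no saddle to serve as the transition state for a noise-induced spike. Newby, Bressloff and Keener proposed, on numerical evidence, that the threshold is the level set of the quasipotential through the point where a caustic forms. We settle this proposal in the limit where the ratio $\delta$ of the time scales tends to zero. We consider systems with one fast variable and any number of slow variables, under convexity, confinement and nondegeneracy assumptions. On its well, the quasipotential converges to a function that does have a saddle. A cusp forms at a distance of order $\delta\log(1/\delta)$ from this hidden saddle, with a universal local profile. The cusp lies below the true spike barrier by $\frac58\kappa\delta^2+o(\delta^2)$, where $\kappa>0$ is explicit. The proposed threshold is therefore correct to first order and incorrect at second order. For the Morris–Lecar neuron with channel noise, under conditions on the nullclines and for all but countably many ratios of the two noise strengths, we verify the assumptions, show that this cusp is the lowest point of the whole caustic, and obtain the leading exponent of the spike time from the single channel rates.

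---

A reliable neuron must stay silent when it is not stimulated. Its ion channels open and close at random, however, and a large enough fluctuation fires a spontaneous action potential (SAP) [1]. The rate of SAPs is exponentially small in the inverse noise strength. To compute the exponent, one has to know what the fluctuation must cross.

The simplest setting for this question is the Morris–Lecar (ML) model. With unit capacitance, the voltage $v$ and the fraction $w$ of open K$^+$ channels obey

$$\dot v=f(v,w)=x_\infty(v)f_{\rm Na}(v)+g(v,w),\qquad \dot w=\delta\,k(v,w).\tag{1}$$

Here $f_i=g_i(v_i-v)$ with $g_i>0$, $g=wf_{\rm K}+f_{\rm l}+I$, $x_\infty=a_{\rm Na}/(a_{\rm Na}+b_{\rm Na})$ and $k=(1-w)a_{\rm K}-wb_{\rm K}$. The functions $a_i(v)$ and $b_i(v)$ are opening and closing rates. The voltage nullcline is a graph $w=\nu(v)$ over $(v_{\rm K},v_{\rm Na})$. We assume the usual excitable phase plane.

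- **(M1)** The rates are positive and real analytic. The current $f_{\rm l}+I$ is positive at $v_{\rm K}$ and negative at $v_{\rm Na}>v_{\rm K}$.
- **(M2)** We have $\nu'>0$ on an interval $(v_-,v_+)$ and $\nu'<0$ outside its closure. The knees $w_\pm=\nu(v_\pm)$ lie in $(0,1)$.
- **(M3)** The curve $w_\infty=a_{\rm K}/(a_{\rm K}+b_{\rm K})$ has positive slope and meets $\nu$ only at $x_0=(v_0,w_0)$. Moreover $v_0<v_-$, $w_0<w_+$ and $w_\infty(v_-)\le\frac12$.

If $w$ is frozen between the knees, the voltage has a resting state $v_r(w)$, a threshold $v_t(w)$ and an excited state $v_e(w)$. The full system has only the fixed point $x_0$, and its threshold is not sharply defined [2].

Earlier theories of the SAP rate froze $w$ [3,4] or put all the noise in $w$ [5]. Newby, Bressloff and Keener [6] kept both noise sources and computed the quasipotential numerically. They found that $w$ drops before a spike and that a caustic runs along part of the potential well. They proposed that the level set through the point where the caustic forms, the *metastable separatrix*, be used as the threshold. This study was continued in [7]. Other proposals locate the escape on a deterministic quasi-threshold [8,9]. Cusps and switching lines of optimal paths have been studied extensively [10,11], and recent work treats flat quasipotentials and optimal paths in multiscale systems [12,13]. We know of no proof that the caustic of [6] exists, and no result relating its level to the firing rate.

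In this letter we show, for slow recovery and under the assumptions below, that (i) the caustic exists and is born in a cusp next to a hidden saddle, (ii) the quasipotential has a universal form there, and (iii) the metastable separatrix misses the spike barrier by an explicit amount of order $\delta^2$. Two ideas have close precedents. Barrier crossing controlled by a slow fluctuating coordinate is familiar in chemical kinetics [14]. The lag between the moment of lowest barrier and the moment of escape was analyzed for periodically modulated wells by Dykman and Ryvkine [15], whose adiabatic parameter is the analogue of $M\kappa\delta^2$ below.

The stochastic model is that of [6]. Each of $N$ Na$^+$ channels switches at rates $\beta_{\rm Na}a_{\rm Na}$ and $\beta_{\rm Na}b_{\rm Na}$. Each of $M$ K$^+$ channels switches at rates $\delta a_{\rm K}$ and $\delta b_{\rm K}$. With $n$ open Na$^+$ channels, $\dot v=(n/N)f_{\rm Na}+g$. We let $M\to\infty$ with $N$ and $\rho=N\beta_{\rm Na}/M$ fixed. The Hamiltonian [7,16] has the form

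$$\mathcal H_\delta(x,\mathbf p)=H(x,p)+\delta\,h(x,q),\qquad x=(v,w),\quad \mathbf p=(p,q).\tag{2}$$

Here $h=(1-w)a_{\rm K}(e^q-1)+wb_{\rm K}(e^{-q}-1)$, and $H$ is the larger eigenvalue of

$$\begin{pmatrix}pg-\rho a_{\rm Na}&\rho a_{\rm Na}\\ \rho b_{\rm Na}&p(g+f_{\rm Na})-\rho b_{\rm Na}\end{pmatrix}.\tag{3}$$

We work on the set $\Omega=\{v_{\rm K}<v<v_{\rm Na},\ 0<w<1,\ g<0<g+f_{\rm Na}\}$, where the voltage can move in both directions.

Our main theorem uses only the structure (2). So let $w\in\mathbb R^d$, and let $\Omega\subset\mathbb R^{1+d}$ be open and connected. Put $f=H_p(x,0)$ and $k=\nabla_qh(x,0)$, so that the deterministic system is $\dot v=f$, $\dot w=\delta k$.

- **(A1)** $H$ and $h$ are smooth and vanish at zero momentum. They have positive definite Hessians in the momentum and tend to infinity with it.
- **(A2)** Over an open set $D$ there is a smooth resting sheet $v=v_r(w)$ on which $f=0$ and $f_v<0$. The reduced flow $\dot w=k(v_r(w),w)$ leaves $D$ forward invariant. It has a linearly stable equilibrium $w_0$ that attracts all of $D$.

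Put $x_0=(v_r(w_0),w_0)$. The action of a curve is $\int\sigma_\delta(x,\dot x)\,dt$, where

$$\sigma_\delta(x,\dot x)=\max\{\mathbf p\cdot\dot x:\ \mathcal H_\delta(x,\mathbf p)\le0\}.$$

The *quasipotential* $\Phi_\delta(x)$ is the least action from $x_0$ to $x$ in $\Omega$ [17,18]. The *caustic* is the set of points that have no neighborhood on which $\Phi_\delta$ is $C^2$.

The limit of $\Phi_\delta$ is built from two simpler problems. For the slow problem, let $A(w,w')$ be the least action in $D$ for the reduced Hamiltonian $\bar h(w,q)=h(v_r(w),w,q)$, and put $\Psi=A(w_0,\cdot)$. For the fast problem, let $\pi(x)$ be the unique zero of the increasing function $p\mapsto H(x,p)/p$. It is smooth and has the sign of $-f$. Let $\mathcal R$ be the set of points over $D$ from which the voltage relaxes to $v_r(w)$ when $w$ is frozen. On $\mathcal R$, define

$$U(v,w)=\int_{v_r(w)}^v\pi(v',w)\,dv',\qquad G=\Psi+U .\tag{4}$$

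- **(A3)** For some $w_*\in D$, the fibre of $\mathcal R$ over $w_*$ ends on the right at a point $x_*=(v_*,w_*)\in\Omega$ with $f(x_*)=0$ and $\lambda:=f_v(x_*)>0$. With $\Delta=G(x_*)$, the well $\mathcal K=\{x\in\mathcal R:G\le\Delta\}\cup\{x_*\}$ is compact.

Near $x_*$ the zeros of $f$ form a threshold sheet $v=v_t(w)$. Let $B(w)=U(v_t(w),w)$ be the frozen Kramers barrier, and put $F=\Psi+B$. By (A3), $F$ has a local minimum at $w_*$. Call a point $\bar w$ with $\Psi(\bar w)\le\Delta$ *regular* if $\Psi$ is smooth near the set

$$\Gamma(\bar w)=\{w:\Psi(w)+A(w,\bar w)=\Psi(\bar w)\}$$

of optimal slow paths to $\bar w$ (compare [19]). This is automatic when $d=1$.

- **(A4)** The point $w_*$ is regular, $Q=\nabla^2F(w_*)$ is positive definite, and $k(x_*)\ne0$.

Thus $x_*$ is a nondegenerate saddle of $G$, although it is not a fixed point of the dynamics. We call it the *hidden saddle*. It determines the constants

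$$\mathbf e=\frac{k(x_*)}{\lambda},\qquad\kappa=\mathbf e\cdot Q\mathbf e,\qquad m=\frac{H_{pp}(x_*,0)}{2\lambda},\qquad\alpha=\mathbf e\cdot\nabla v_t(w_*).\tag{5}$$

A *spike set* is a closed set $\Sigma\subset\Omega$, disjoint from $\mathcal K$, whose interior is reached by the frozen trajectory that leaves $x_*$ to the right. The *spike barrier* is $\Delta_\delta=\inf_\Sigma\Phi_\delta$.

A point is an *ordinary cusp* if, near it, $\Phi_\delta(x)=\min_sS(s;x)$ for a smooth family $S$ with the following properties. At the point and its unique minimizer, $S_s=S_{ss}=S_{sss}=0<S_{ssss}$, and $\nabla_xS_s$ and $\nabla_xS_{ss}$ are linearly independent. This is the standard form for the end of a line along which two optimal paths tie.

**Theorem 1.** *Assume (A1)–(A4), fix a spike set, and let $\delta\to0$.*

*(a) $\Phi_\delta\to G$ uniformly on $\mathcal K$, and $\Delta_\delta=\Delta+O(\delta)$.*

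*(b) There is a fixed neighborhood $\mathcal O$ of $x_*$ such that, for small $\delta$, the minimum $\Phi_c$ of $\Phi_\delta$ over the part of the caustic in $\mathcal O$ is attained at exactly one point $(v_c,w_c)$. This point is an ordinary cusp, and*

$$w_c=w_*+\delta\log(1/\delta)\,\mathbf e+O(\delta),\qquad v_c=v_t(w_c)+\delta\big(\alpha-2\sqrt{2\kappa m}\big)+o(\delta),$$

$$\Phi_c=\Delta_\delta-\tfrac58\,\kappa\,\delta^2+o(\delta^2).\tag{6}$$

*If every $w$ with $\Psi(w)\le\Delta$ is regular, one may take $\mathcal O=\Omega$.*

*(c) Put $Y_c=\frac12(3+\log2)$, and define coordinates $(X,Y,Z)$, with $Z\cdot Q\mathbf e=0$, by*

$$w=w_c+\delta\big[(Y-Y_c)\mathbf e+\sqrt\kappa\,Z\big],\qquad v=v_t(w)+\delta\big(\alpha+\sqrt{\kappa m}\,X\big).$$

*Then, locally uniformly,*

$$\frac{\min\{\Phi_\delta-\Delta_\delta,0\}}{\kappa\delta^2}\to\min\big\{W(X,Y)+\tfrac12Z\cdot QZ,\ 0\big\},$$

*where $W$ does not depend on the model:*

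$$W(X,Y)=\min_{s\in\mathbb R}\Big[Xe^s+\tfrac12e^{2s}+\tfrac12(Y+s)^2\Big].\tag{7}$$

The level $\Phi_c$ is defined without reference to $\Sigma$. Hence (6) also shows that the barrier is independent of how a spike is detected, up to $o(\delta^2)$.

For the ML neuron all of these objects can be computed by quadrature.

**Theorem 2.** *Assume (M1)–(M3). For every $\rho>0$ outside a countable set, (A1)–(A4) hold and all points are regular. The set $\{v\ge v_s\}$ is a spike set whenever $v_+\le v_s<v_e(w_*)$. Moreover:*

*(a) The limiting barrier is $\Delta=\min_{[w_-,w_+]}(\Psi+B)$, where*

$$\Psi(w)=\int_{w_0}^w\log\frac{w'\,b_{\rm K}(v_r(w'))}{(1-w')\,a_{\rm K}(v_r(w'))}\,dw',\qquad B(w)=\rho\int_{v_r(w)}^{v_t(w)}\Big(\frac{a_{\rm Na}}{g}+\frac{b_{\rm Na}}{g+f_{\rm Na}}\Big)dv.\tag{8}$$

*We have $w_-<w_*<w_0$ and $\Delta<\min\{B(w_0),\Psi(w_-)\}$.*

*(b) Every point of $\{G=\Delta,\ w_*<w<w_+,\ v_r(w)<v<v_t(w)\}$ is a limit of caustic points as $\delta\to0$.*

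*(c) Start the channel model at states that converge to $x_0$. Let $\tau_s$ be the first time that $v\ge v_s$, and let $\tau_c$ be the exit time from $\{\Phi_\delta<\Phi_c\}$. For each $\eta>0$ and each sufficiently small fixed $\delta$, with probability tending to one as $M\to\infty$,*

$$|M^{-1}\log\tau_s-\Delta_\delta|\le\eta\delta^2,\qquad|M^{-1}\log\tau_c-\Phi_c|\le\eta\delta^2 .$$

The two classical limiting cases are the extremes of (8). As $\rho\to0$, we have $w_*\to w_0$, and $\Delta$ is asymptotic to the frozen barrier $B(w_0)$ of [4]. As $\rho\to\infty$, we have $w_*\to w_-$, and $\Delta$ tends to the cost $\Psi(w_-)$ of closing K$^+$ channels down to the knee. For the values of $\rho$ in Theorem 2, both approximations overestimate the barrier by an amount that does not vanish as $\delta\to0$.

In summary, the caustic observed in [6] marks a saddle of the limiting quasipotential, and this saddle plays the part of Kramers' transition state. The metastable separatrix captures the spike barrier including its first-order correction in $\delta$. It is nevertheless not an exact threshold. Since $\Phi_c<\Delta_\delta$, no deterministic trajectory that starts on it fires, and the first spike takes longer than the first crossing by a factor $\exp[(\frac58\kappa+o(1))M\delta^2]$. Our results are asymptotic in $\delta$, take $M\to\infty$ first, and give no prefactors. The last supplementary section gives a regime in which Theorem 1 applies to models of Hodgkin–Huxley type. We have not checked its assumptions at the classical Hodgkin–Huxley parameter values.

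## Supplementary: Subsolutions and the potential well

Estimates in $C^j$ are meant for any fixed $j$. A *subsolution* is a locally Lipschitz function $u$ with $\mathcal H_\delta(x,\nabla u)\le0$ almost everywhere. We use three standard facts (see [20]), which also hold for $\bar h$.

- **(F1)** The increase of a subsolution along a curve is at most the action of the curve. The least action from a point, within a connected open set, is the largest subsolution that vanishes at that point. It solves $\mathcal H_\delta=0$ wherever it is $C^1$. The minimum of two subsolutions is a subsolution.
- **(F2)** A characteristic in $\{\mathcal H_\delta=0\}$ has action $\int\mathbf p\cdot dx$. A Lagrangian manifold contained in $\{\mathcal H_\delta=0\}$ is a union of characteristics.
- **(F3)** Let $E$ be a compact subset of the basin of a linearly stable equilibrium. A subsolution defined near $E$ is a uniform limit on $E$ of smooth functions that satisfy the inequality strictly on $E$, outside any prescribed neighborhood of the equilibrium.

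To see (F3), let $\chi(x)=\int_0^\infty|x(t)-x_0|^2dt$ along the deterministic flow. A small multiple of $\chi$ is a strict subsolution away from the equilibrium. Take a convex combination with it and mollify.

The point $(w_0,0)$ is a hyperbolic equilibrium of the Hamiltonian flow of $\bar h$. Its unstable subspace is $w-w_0=C_0q$, where $C_0$ is the positive definite solution of the Lyapunov equation for the reduced linearization. So its local unstable manifold is the graph of $\nabla\hat\Psi$, where $\hat\Psi$ has a nondegenerate minimum $0$ at $w_0$. Apply (F1) to $\min\{\hat\Psi,a\}$, extended by a small constant $a$, and use (F2). This shows that $\Psi=\hat\Psi$ where $\hat\Psi<a$, and that $\Psi\ge a$ elsewhere.

Let $\mathcal R'$ be a connected open set that contains $x_0$ and has compact closure in $\mathcal R$. Let $G_\delta$ be the least action from $x_0$ within $\mathcal R'$.

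**Lemma 1.** *(a) We have $\Phi_\delta\le G+o(1)$ uniformly on $\mathcal K$ and on compact subsets of $\mathcal R$. We have $G_\delta\ge G-o(1)$ uniformly on $\mathcal R'$.*

*(b) Each regular $\bar w$ has a neighborhood $D_1$ with the following property. If $E\subset\mathcal R$ is compact and lies over $D_1$, and $\mathcal R'$ is large enough, then $G_\delta$ is smooth near $E$ for small $\delta$, and $G_\delta=G+O(\delta)$ in $C^j(E)$.*

*Proof.* (a) If $\mathcal H_\delta\le0$, then $H\le C\delta$, so $p$ is within $C\sqrt\delta$ of the interval with ends $0$ and $\pi$. Where $f=0$ we have $H\ge0$, and hence also $h\le0$. So follow a nearly optimal slow path on the resting sheet, and then move along a fibre. The action is at most $\Psi+U+o(1)$, uniformly on the stated sets.

For the lower bound, let $\tilde\psi$ be a smooth function as in (F3) for $\bar h$, and let $0<b<1$. Consider the lift

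$$u=\tilde\psi+(1-b)U.\tag{S.1}$$

Off the resting sheet, $H(x,u_v)<0$. On the sheet, $H(x,u_v)=0$ and $h(x,\nabla_wu)=\bar h(w,\nabla\tilde\psi)$, which is negative away from $w_0$. By compactness, $u$ is a subsolution on $\mathcal R'$ for small $\delta$, outside a neighborhood of $x_0$ that can be made arbitrarily small. Take $\tilde\psi$ close to $\Psi$ and $b$ small, and apply (F1) from the last exit of a curve out of that neighborhood.

(b) The set $\Gamma=\Gamma(\bar w)$ is compact, because $\{\Psi\le\Delta\}$ is the projection of $\mathcal K$. By (F2), it is backward invariant under $\dot w=\nabla_q\bar h(w,\nabla\Psi)$. Strict convexity shows that $\Psi$ increases strictly along this flow unless $\nabla\Psi=0$. Each backward limit set in $\Gamma$ is therefore a compact invariant set of the reduced deterministic flow, and so equals $\{w_0\}$. By continuity, the graph of $\nabla\Psi$ over the closure of a small connected neighborhood $D_2$ of $\Gamma$ lies in the unstable manifold of $(w_0,0)$.

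At $\delta=0$, the set $\{v=v_r(w),\,p=0\}$ is a manifold of equilibria of the Hamiltonian flow, with normal eigenvalues $\pm f_v$. We apply Fenichel's theorem [21, Theorem 9.1]. It states that a compact piece of such a manifold persists as a locally invariant slow manifold, which contains all orbits that stay near it. The slow manifold carries an invariant family of unstable fibres, whose points are backward asymptotic to the orbit of the base point. These objects, and the slow vector field divided by $\delta$, are $C^j$ jointly in the base point and $\delta$, up to $\delta=0$.

In the canonical coordinates $(v-v_r(w),w,p,q+p\nabla v_r)$, the function $H$ vanishes to second order on the manifold of equilibria. The limiting slow vector field is therefore the Hamiltonian field of $\bar h$. Within the slow manifold, compact pieces of the unstable manifold of $(x_0,0)$ depend smoothly on $\delta$. Take the union of the unstable fibres over such a piece, and continue it by the flow for a bounded time.

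At $\delta=0$ this construction gives the graph of $\nabla G$. Indeed $H(x,G_v)=0$, and the flow on that graph moves away from the resting sheet at constant $w$. So over any compact part of $\mathcal R$ above $\overline{D_2}$, we obtain a graph that is $O(\delta)$-close in $C^j$ to that of $\nabla G$. It is an open piece of the unstable manifold of $(x_0,0)$. Hence it is the graph of $\nabla\hat G_\delta$, where $\hat G_\delta=G+O(\delta)$ is the action along the characteristic from $x_0$, and $\mathcal H_\delta(x,\nabla\hat G_\delta)=0$. The characteristics that end in $E$ stay in a fixed compact subset of $\mathcal R$. For large $\mathcal R'$, this gives $G_\delta\le\hat G_\delta$ near $E$.

For the reverse inequality, let $\psi=\Psi(\bar w)-A(\cdot,\bar w)$. It is a subsolution for $\bar h$, and $\psi\le\Psi$ with equality exactly on $\Gamma$. Choose $a>0$ with $\psi\le\Psi-5a$ on $\partial D_2$, and put $D_1=\{w\in D_2:\Psi-\psi<a\}$. Form the lift (S.1) with $|\tilde\psi-\psi-3a|\le a$ and with $bU\le a/2$ on $\mathcal R'$. For small $\delta$, we have $u<\hat G_\delta$ over $\partial D_2$ and $u>\hat G_\delta$ over $D_1$, which contains $w_0$.

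The function equal to $\min\{u,\hat G_\delta\}$ over $D_2$, and to $u$ elsewhere, is therefore a subsolution on $\mathcal R'$. It vanishes at $x_0$ and equals $\hat G_\delta$ over $D_1$. By (F1), $G_\delta\ge\hat G_\delta$ there. ∎

## Supplementary: Passage through the hidden saddle

Near $x_*$ the optimal paths cross, so the action is not a single-valued function of $(v,w)$. It is a single-valued function of $(p,w)$, and we construct it in these variables.

Rescale $v$ so that $m=\kappa$, and fix $\eta\in(0,\kappa/2)$. We choose small constants $\theta$, $r$ and $p_0$ in this order, then a large $\mathcal R'$, and finally let $\delta\to0$. Unless stated otherwise, the constants $c$ and $C$ may depend on all these choices except $\delta$.

Since $\pi_v(x_*)=-1/m$, the equation $\pi(v,w)=p$ has a smooth local solution $v=V(p,w)$, with $V(0,w)=v_t(w)$ and $V_p(0,w_*)=-m$. Put

$$S_0(p,w)=-\int_0^pV(p',w)\,dp',\qquad S(p;x)=vp+S_0(p,w)+\Theta(p,w),\tag{S.2}$$

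where $\Theta$ is to be determined. If $\Theta=F$, then $\min_pS=G$.

At a critical point of $S$ in $p$, we have $\tilde v:=v-V=-\Theta_p$. We can factor $H(V+\tilde v,w,p)=\mu\,\tilde v\,p$, where $\mu$ is smooth and equals $\lambda$ at $(\tilde v,p,w)=(0,0,w_*)$. With $\zeta=\nabla_w\Theta$, the equation $\mathcal H_\delta(x,\nabla_xS)=0$ becomes

$$\tilde vp+\delta\hat h=0,\qquad\hat h(\tilde v,p,w,\zeta)=\mu^{-1}h(V+\tilde v,w,\nabla_wS_0+\zeta).$$

The function $\hat h$ vanishes identically when $p=\zeta=0$. So for $0\le z\le1/\theta$ and $(p,w,\zeta)$ near $(0,w_*,0)$, the implicit function theorem gives a smooth solution $J(z,p,w,\zeta)$ of

$$J=\hat h(-zJ,p,w,\zeta),$$

with $|z\hat h_{\tilde v}|\le\frac12$. It satisfies $|zJ_z|\le|J|$ and

$$J(z,0,w,0)=0,\qquad\nabla_\zeta J(z,0,w_*,0)=\mathbf e,\qquad J_p(z,0,w_*,0)=-\alpha.\tag{S.3}$$

For $p\ge\theta\delta$, the Hamilton–Jacobi equation now reads

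$$p\,\Theta_p=\delta\,J(\delta/p,p,w,\nabla_w\Theta).\tag{S.4}$$

For $p_0/8\le p\le p_0$ and $|w-w_*|\le4r$, define $\Theta$ by $S_0+\Theta=G_\delta-vp$, where $v$ solves $\partial_vG_\delta=p$. By Lemma 1(b), $\Theta=F+O(\delta)$ in $C^j$. It solves (S.4), and the minimum of $S$ over this range of $p$ is $G_\delta$ wherever it is attained in the interior.

Continue $\Theta$ to smaller $p$ along the characteristics of (S.4), using $\log p$ as time. The characteristic vector field is $O(\delta)$ in $C^j$ as a function of $(w,\zeta)$, and the time interval has length $O(\log(1/\delta))$. So a smooth solution exists for $\theta\delta\le p\le p_0$ and $|w-w_*|\le3r$. Uniformly in $p$,

$$\Theta(p,\cdot)=F+O(\delta\log(1/\delta))\quad\text{in }C^j.\tag{S.5}$$

We take $r$ so small that $\frac12Q\le\nabla_w^2\Theta\le2Q$ for small $\delta$.

The critical points of $S$ give a Lagrangian manifold in $\{\mathcal H_\delta=0\}$, on which $dS=\mathbf p\cdot dx$. On this manifold $\dot p=-\mu p(1+z\hat h_{\tilde v})<0$. Followed backward, each characteristic therefore reaches the range of $p$ in which $S=G_\delta$, while $w$ moves by $o(1)$. By (F2),

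$$\Phi_\delta(x)\le S(p;x)\quad\text{whenever }S_p(p;x)=0\text{ and }|w-w_*|\le2r.\tag{S.6}$$

Let $w_\delta$ be the minimizer of $\Theta(\delta,\cdot)$, and put

$$\tilde\Delta=\Theta(\delta,w_\delta)+\alpha\delta^2,\qquad s=\log(p/\delta),\qquad\xi=v-v_t(w),\qquad y=w-w_\delta .$$

**Lemma 2.** *We have $w_\delta=w_*+\delta\log(1/\delta)\mathbf e+O(\delta)$ and $\tilde\Delta=\Delta+O(\delta)$. Write $\xi=\delta(\alpha+\kappa X)$ and $y=\delta(Y\mathbf e+\sqrt\kappa Z)$, with $Z\cdot Q\mathbf e=0$. Then, in $C^j$ on bounded sets with $s\ge\log\theta$,*

$$\frac{S-\tilde\Delta}{\kappa\delta^2}\to\omega(s;X,Y)+\tfrac12Z\cdot QZ,\qquad\omega=Xe^s+\tfrac12e^{2s}+\tfrac12(Y+s)^2.\tag{S.7}$$

*Proof.* Differentiating (S.4) gives

$$\partial_s\nabla_w\Theta=\delta\,(\nabla_wJ+\nabla_w^2\Theta\,\nabla_\zeta J).\tag{S.8}$$

At $w=w_*$, (S.3) and (S.5) show that the right side is $\delta Q\mathbf e+O(\delta p+\delta^2\log(1/\delta))$. They also show that $\partial_s\Theta=O(\delta p+\delta^2\log(1/\delta))$ there. Integrating from $p=p_0$ to $p=\delta$, we get

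$$\nabla_w\Theta(\delta,w_*)=-\delta\log(1/\delta)\,Q\mathbf e+O(\delta),\qquad\Theta(\delta,w_*)=\Delta+O(\delta).$$

With (S.5), this proves the first two claims.

Next put $T(s,\hat y)=\delta^{-2}[\Theta(\delta e^s,w_\delta+\delta\hat y)-\tilde\Delta]$. By (S.5), $T(0,\hat y)\to\frac12\hat y\cdot Q\hat y-\alpha$ in $C^j$ on bounded sets. The function $T$ solves

$$\partial_sT=\delta^{-1}J(e^{-s},\delta e^s,w_\delta+\delta\hat y,\delta\nabla T).$$

By (S.3), the right side converges to $\mathbf e\cdot\nabla T-\alpha e^s$, in $C^j$ on bounded sets of $(s,\hat y,\nabla T)$. Characteristics depend smoothly on the data, so

$$T\to\tfrac12(\hat y+s\mathbf e)\cdot Q(\hat y+s\mathbf e)-\alpha e^s.\tag{S.9}$$

Finally, $vp+S_0=\xi p+\frac12(m+o(1))p^2$ on this scale. Adding the two contributions gives (S.7). ∎

Define two boxes, a function and a level:

$$\mathcal N=\{|w-w_*|<2r,\ V(p_0/2,w)<v<v_t(w)+2r\},$$

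$$\mathcal N'=\{|w-w_*|\le r,\ V(p_0/4,w)\le v\le v_t(w)+r\},$$

$$\varphi(x)=\min_{\theta\delta\le p\le p_0}S(p;x),\qquad\ell=\tilde\Delta-\eta\delta^2 .$$

**Lemma 3.** *Let $x\in\mathcal N$ and $\varphi(x)\le\ell$. Then $\xi\le C\delta$, and every minimizer $p$ lies in $(\theta\delta,p_0)$. Moreover, either $|\xi|+|y|+p\le C\delta$ for all minimizers, or the minimizer is unique and $S_{pp}>0$ there.*

*Proof.* At the upper endpoint, $S_p=v-V(p_0,w)+O(\delta)>0$, so $p_0$ is not a minimizer.

Suppose that $S(\theta\delta;x)\le\ell$. In this paragraph $c$ and $C$ do not depend on $\theta$. Let $w'$ minimize $\Theta(\theta\delta,\cdot)$, and put $t=|w-w'|/\delta$. By (S.9) and convexity, $w'=w_\delta-\delta(\log\theta)\mathbf e+o(\delta)$, and the minimum value is $\tilde\Delta-\alpha\theta\delta^2+o(\delta^2)$. Since $vp+S_0\ge\xi p$, for small $\theta$ we obtain

$$\theta\delta\xi\le-\delta^2(\eta/2+ct^2).$$

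On the other hand, the upper bound on $\nabla_w^2\Theta$ gives

$$S(\delta;x)-S(\theta\delta;x)\le(1-\theta)\delta\xi+C\delta^2(1+t^2+\log^2\theta).$$

Once $\theta$ is small, the right side is negative for every $t$. So $\theta\delta$ is not a minimizer. The same comparison applies to the limit in (S.7): wherever its minimum over $s\in\mathbb R$ is at most $-\eta/\kappa$, its minimizers satisfy $s>\log\theta$.

Now let the constants depend on $\theta$ again. We have $\delta(1+s^2)\le Cp$. By (S.8), $|\nabla_w\Theta|\le C(|y|+\delta|s|)\le C(|y|+p)$. Using (S.3), (S.4) and the $s$-derivative of (S.4), we find

$$|p\,\Theta_p|+|p^2\Theta_{pp}|\le C\delta(p+|y|).\tag{S.10}$$

Integration gives $|\Theta(p,w)-\Theta(\delta,w)|\le C\delta(p+|y||s|)$. We absorb the last term using $\delta^2s^2\le C\delta p$, and obtain

$$S-\tilde\Delta\ge\xi p+c(p^2+|y|^2)-C\delta p.\tag{S.11}$$

At a minimizer, therefore, $c(p^2+|y|^2)\le(C\delta-\xi)p$. This gives $\xi\le C\delta$. For any fixed $L$, it also gives the first alternative when $\xi\ge-L\delta$.

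Suppose that $\xi<-L\delta$ with $L$ large. Then $|y|\le C|\xi|$, and $|y|^2\le C|\xi|p$ at each minimizer. The equation $S_p=0$, (S.10) and $p\ge\theta\delta$ give

$$|\xi|\le Cp+C\delta|y|/p\le Cp+C\sqrt{\delta|\xi|}.$$

So every minimizer satisfies $p\ge c|\xi|$, with $c$ independent of $L$. On the interval $p\ge c|\xi|$, (S.10) gives $|\Theta_{pp}|\le C/L$. Hence $S_{pp}=-V_p+\Theta_{pp}>0$ on that interval. ∎

**Lemma 4.** *For small $\delta$, the function $\min\{\Phi_\delta,\ell\}$ equals $\min\{\varphi,\ell\}$ on $\mathcal N$, equals $\min\{G_\delta,\ell\}$ on $\mathcal R'\setminus\mathcal N'$, and equals $\ell$ elsewhere. The set $\{\Phi_\delta<\ell\}\setminus\mathcal N'$ lies within $o(1)$ of $\mathcal K\setminus\operatorname{int}\mathcal N'$.*

*Proof.* Choose $\mathcal R'$ to contain the compact set $\mathcal K\setminus\operatorname{int}\mathcal N'$. Let $u$ be the function described in the statement. By Lemma 1(a), the points of $\mathcal R'\setminus\mathcal N'$ with $G_\delta<\ell$ lie within $o(1)$ of that compact set. So outside $\mathcal N'$, we have $u=\ell$ near $\partial\mathcal R'$.

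The definitions of $u$ agree on $\mathcal N\setminus\mathcal N'$, as three cases show.

1. Suppose $v<V(p_0/4,w)$. By (S.5), the minimizers of $S$ are close to $\pi(x)\in(p_0/4,p_0/2)$. So $\varphi=G_\delta$.
2. Suppose $v\ge V(p_0/4,w)$ and $|w-w_*|>r$. Then $\varphi$, and $G_\delta$ where it is defined, are at least $\Delta+cr^2-Cp_0^2-o(1)$, with $c$ and $C$ independent of $r$ and $p_0$. This exceeds $\ell$ when $p_0$ is small compared with $r$.
3. Suppose $\xi>r$. Then $x\notin\mathcal R'$, and $\varphi>\ell$ by Lemma 3.

Thus $u$ is locally Lipschitz. At a point where $\varphi<\ell$ and $\varphi$ is differentiable, $\nabla\varphi=\nabla_xS$ at an interior minimizer, so $\mathcal H_\delta(x,\nabla\varphi)=0$. Hence $u$ is a subsolution with $u(x_0)=0$, and $\Phi_\delta\ge u$ by (F1). Where $u<\ell$, the reverse inequality follows from (S.6) and from $\Phi_\delta\le G_\delta$. ∎

## Supplementary: The cusp and the spike barrier

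**Lemma 5.** *Let $\mathcal M$ be the set of $(X,Y)$ at which $\omega(\cdot\,;X,Y)$ does not have a unique nondegenerate minimizer. Then $\mathcal M$ is a curve $Y=Y(X)$, $X\le X_c=-2\sqrt2$, which ends at $(X_c,Y_c)$. At this endpoint $W=-\frac58$, and $W>-\frac58$ on the rest of $\mathcal M$.*

*Proof.* We have

$$\omega_s=Xe^s+e^{2s}+Y+s,\qquad\omega_{ss}=e^s(X+2e^s+e^{-s}).$$

For $X>X_c$ the second derivative is positive. For $X=X_c$ it vanishes only at $s_c=-\frac12\log2$. This point is the minimizer exactly when $Y+s_c=\frac32$, that is, when $Y=Y_c$. There $\omega_{sss}=0$, $\omega_{ssss}=2$, and

$$\omega=-2+\tfrac14+\tfrac98=-\tfrac58 .$$

For $X<X_c$, the function $\omega_{ss}$ has two simple zeros, so all minimizers are nondegenerate. Changing $Y$ adds an affine function of $s$. By the common tangent construction, exactly one value $Y(X)$ gives two minimizers $s_-<s_+$. This value is smooth in $X$ and tends to $Y_c$ as $X\uparrow X_c$.

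Put $P_\pm=e^{s_\pm}$. The two critical values have gradients $(P_\pm,Y+s_\pm)=(P_\pm,-XP_\pm-P_\pm^2)$. Differentiating their equality along the curve gives

$$Y'=-\frac{P_+-P_-}{s_+-s_-}=\frac1{X+P_++P_-}<0.$$

It follows that $\frac{d}{dX}W(X,Y(X))=P_+P_-Y'<0$. ∎

*Proof of Theorem 1.* By Lemmas 2–4, in the coordinates of Lemma 2,

$$\frac{\min\{\Phi_\delta,\ell\}-\tilde\Delta}{\kappa\delta^2}\to\min\big\{W+\tfrac12Z\cdot QZ,\ -\eta/\kappa\big\}\tag{S.12}$$

locally uniformly. Where $\Phi_\delta<\ell$, the minimizers of $S$ accumulate only at minimizers of $\omega$.

*Location of the caustic.* Let $\mathcal O$ be a small closed ball about $x_*$ that lies over the neighborhood $D_1$ of $w_*$. It does not depend on $\eta$. If all points are regular, take $\mathcal O=\Omega$ and cover the projection of $\mathcal K$ by finitely many sets $D_1$.

By Lemmas 1(b) and 4, a caustic point in $\mathcal O$ with $\Phi_\delta<\ell$ lies in $\mathcal N$. Where the minimizer of $S$ is unique and nondegenerate, $\varphi$ is smooth. So by Lemma 3 such caustic points have bounded coordinates $(X,Y,Z)$, and by (S.7) their limit points satisfy $(X,Y)\in\mathcal M$. By Lemma 5, any sequence of them with $\Phi_\delta\le\tilde\Delta-\frac58\kappa\delta^2+o(\delta^2)$ converges to $(X_c,Y_c,0)$.

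*The cusp.* Near $(X_c,Y_c,0)$ we have $\Phi_\delta<\ell$, because $\eta<\kappa/2$. All minimizers are close to $s_c$, and $S_{ssss}>0$ on a fixed interval about $s_c$. So a caustic point there is of one of two kinds. Either it has exactly two minimizers, both nondegenerate, or it has a single minimizer, at which

$$S_s=S_{ss}=S_{sss}=0.\tag{S.13}$$

Conversely, a solution of (S.13) near $s_c$ is the unique minimizer, and its base point is on the caustic. Indeed, if $\Phi_\delta$ were $C^2$ nearby, then $S_p(\partial_v\Phi_\delta;x)$ would vanish identically. Differentiating in $v$ would give $S_{pp}\,\partial_v^2\Phi_\delta+1=0$, which is impossible when $S_{pp}=0$.

At $(s_c,X_c,Y_c)$, the Jacobian of $(\omega_s,\omega_{ss},\omega_{sss})$ with respect to $(s,X,Y)$ is

$$\begin{pmatrix}0&e^{s_c}&1\\0&e^{s_c}&0\\2&e^{s_c}&0\end{pmatrix},$$

which is invertible. By (S.7), the nearby solutions of (S.13) form a graph over $Z$ (a single point if $d=1$), and they are ordinary cusps. On this graph the rescaled value converges in $C^2$ to $-\frac58+\frac12Z\cdot QZ$. It therefore has a unique minimum point, which tends to $(X_c,Y_c,0)$.

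By compactness, $\Phi_\delta$ attains its minimum over the caustic in $\mathcal O$, and it does so near $(X_c,Y_c,0)$. Suppose that a minimum point had two minimizers $p_1\ne p_2$. Nearby, $\Phi_\delta=\min\{\Phi_1,\Phi_2\}$, where the $\Phi_i$ are smooth solutions of $\mathcal H_\delta=0$ with $\partial_v\Phi_i=p_i>0$. The hypersurface $\{\Phi_1=\Phi_2\}$ lies in the caustic. The Lagrange condition on it makes $0$, $\nabla\Phi_1$ and $\nabla\Phi_2$ collinear. But a strictly convex function cannot have three distinct collinear zeros. So the lowest caustic point is the cusp just found, and

$$\Phi_c=\tilde\Delta-\tfrac58\kappa\delta^2+o(\delta^2),\qquad w_c=w_\delta+\delta Y_c\mathbf e+o(\delta).\tag{S.14}$$

Its $X$ coordinate tends to $X_c$, which gives the formula for $v_c$.

*The barrier.* For small $r$, the box $\mathcal N$ is disjoint from $\Sigma$. Lemma 4 then gives $\Delta_\delta\ge\ell$.

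For the upper bound, take $p=\theta\delta$, $Y=-\log\theta-2\theta^2$ and $Z=0$, and choose $v$ so that $S_p=0$. By (S.7), $X=\theta+o(1)$ and $\omega=\frac32\theta^2+2\theta^4+o(1)$. By (S.6), this point is reached with action at most $\tilde\Delta+\eta\delta^2$ when $\theta$ is small.

From there follow the deterministic flow, which has zero action. Near $x_*$,

$$\dot\xi=\lambda(\xi-\alpha\delta)+o(|\xi|+\delta).$$

Initially $\xi-\alpha\delta=(\kappa\theta+o(1))\delta>0$, so this quantity grows exponentially. The trajectory leaves a fixed neighborhood of $x_*$ to the right in time $O(\log(1/\delta))$, while $w$ changes by $o(1)$. It then follows the frozen trajectory into $\Sigma$. Hence

$$|\Delta_\delta-\tilde\Delta|\le\eta\delta^2.\tag{S.15}$$

The quantities $\Phi_c$, $w_c$ and $\Delta_\delta$ do not depend on $\eta$, and $\eta$ is arbitrary. So (S.14) and (S.15) give (6), and with Lemma 2 they complete (b). They also show that, for each choice of the constants, $\tilde\Delta=\Delta_\delta+o(\delta^2)$ and $w_\delta=w_c-\delta Y_c\mathbf e+o(\delta)$. Then (S.12) gives (c), after the rescaling of $v$ is undone.

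Finally, (S.5) gives $\varphi=G+o(1)$ on $\mathcal N\cap\mathcal K$. Part (a) now follows from Lemmas 1(a), 2 and 4. ∎

## Supplementary: The Morris–Lecar neuron

*Proof of Theorem 2: the assumptions and part (a).* The larger eigenvalue of (3) is

$$H=\tfrac12\big[p(2g+f_{\rm Na})-\rho(a_{\rm Na}+b_{\rm Na})\big]+\tfrac12\sqrt{\big(pf_{\rm Na}+\rho(a_{\rm Na}-b_{\rm Na})\big)^2+4\rho^2a_{\rm Na}b_{\rm Na}} .$$

It has $H_{pp}>0$, and its asymptotic slopes are $g<0$ and $g+f_{\rm Na}>0$. So (A1) holds. The determinant of (3) gives

$$\pi=\rho\Big(\frac{a_{\rm Na}}g+\frac{b_{\rm Na}}{g+f_{\rm Na}}\Big),\qquad\pi_w=-\rho f_{\rm K}\Big(\frac{a_{\rm Na}}{g^2}+\frac{b_{\rm Na}}{(g+f_{\rm Na})^2}\Big)>0 .$$

By (M1), each fibre of $\Omega$ is an interval bounded by simple zeros of $g$ and $g+f_{\rm Na}$. So $U$ diverges to $+\infty$ at its ends, locally uniformly in $w$.

Take $D=(w_-,1)$. Since $w_\infty(v_r(w))-w$ has negative derivative and vanishes at $w_0$, (A2) holds. The zeros of $\bar h(w,\cdot)$ are $0$ and the logarithm in (8). So $\Psi$ is given by (8), and it is smooth and strictly convex on $D$. All points are regular.

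We have $B'=\int_{v_r}^{v_t}\pi_w\,dv>0$, and $B$ and $B'$ tend to zero as $w\downarrow w_-$. Hence $F'<0$ near $w_-$ and $F'>0$ on $[w_0,w_+)$. Every minimizer of $F$ therefore lies in $(w_-,w_0)$, and $\min F<\min\{\Psi(w_-),B(w_0)\}$.

Write $B=\rho B_1$. The function $\rho\mapsto\min F$ is concave, and $B_1(w)$ is a supergradient for each minimizer $w$. Since $B_1$ is injective, the minimizer is unique except for countably many $\rho$. The minimizer is degenerate only if $\rho$ is a critical value of the nonconstant analytic function $-\Psi'/B_1'$. This again excludes countably many $\rho$. By (M3), $k>0$ on the middle branch. So (A4) holds for the remaining $\rho$.

We turn to (A3). Put $\bar w=w_\infty(v_-)$, so that $w_0<\bar w\le\frac12$. In (8), compare $w_\infty(v_r(w))$ with $w_0$ when $w>w_0$, and with $\bar w$ when $w<w_0$. This gives

$$\Psi(1^-)\ge-\log w_0>\log2\ge-\log(1-\bar w)\ge\Psi(w_-)>\Delta .$$

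So $\mathcal K$ stays away from $w=w_-$, from $w=1$, and from the ends of the fibres of $\Omega$. If $w\ge w_+$ and $v\ge v_+$, then $\pi\ge0$ and $\pi_w>0$ give $G(v,w)\ge G(v_+,w_+)=F(w_+)>\Delta$. On the middle branch, $G=F>\Delta$ except at $x_*$. Hence $\mathcal K$ is compact and lies in $\{v<v_+\}$. This proves (A3), the claim about spike sets, and (a).

*Part (b).* Let $\hat x$ be a point of the given set. Take a small disc about $\hat x$ in $\mathcal R$, and points $x_1,x_2$ in it, on the same fibre as $\hat x$, with $G(x_1)<\Delta<G(x_2)$.

On the middle branch, $\mathcal H_\delta\le0$ forces $|p|\le C\sqrt\delta$ and $h\le0$. Since $k>0$, it also forces $q\le0$. Moving up that branch therefore has action $O(\sqrt\delta)$. So does moving left along a fibre on which $\pi\ge0$. Going through $x_*$ in this way, we find $\Phi_\delta\le\Delta+o(1)$ uniformly near $x_2$.

Suppose that the disc contains no caustic point along a sequence $\delta\to0$. Then $\Phi_\delta$ and $G_\delta$ are $C^2$ solutions of $\mathcal H_\delta=0$ in the disc. They agree near $x_1$, by Lemma 4. So they agree along the characteristic from $x_1$, which passes within $O(\delta)$ of $x_2$. There $G_\delta\to G(x_2)>\Delta$, which is a contradiction.

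*Part (c).* By (M1), the rectangle $[v_{\rm K},v_{\rm Na}]\times[0,1]$ is invariant for both the process and the flow (1). We first show that $x_0$ attracts the whole rectangle when $\delta$ is small.

The point $x_0$ is linearly stable. By Lemma 1(b), it is the only critical point of $G_\delta$ in a fixed neighborhood. Strict convexity of $\mathcal H_\delta$ makes $G_\delta$ a strict Lyapunov function there, so a fixed neighborhood is attracted. A periodic orbit would surround $x_0$, and would therefore cross $\{w=w_0,\ v\le v_0-c\}$. Since $f$ is bounded below by a positive constant on that segment, the backward orbit from it leaves the rectangle in bounded time. So there is no periodic orbit, and the Poincaré–Bendixson theorem gives the claim.

Now fix $\delta$. Let $\mathcal L$ be the generator of the process, and let $\mathbb L$ be the generator of $n$ with the factor $\beta_{\rm Na}$ removed. The matrix $p\,[(n/N)f_{\rm Na}+g]+(\rho/N)\mathbb L$ describes $N$ independent channels, each contributing $1/N$ times the matrix (3). Its principal eigenvalue is therefore $H$. Let $\varpi(x,p;n)>0$ be a smooth choice of eigenvector. For smooth $u$, direct substitution gives

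$$\mathcal L\,\Xi=\big[M\mathcal H_\delta(x,\nabla u)+O(1)\big]\Xi,\qquad\Xi=e^{Mu(x)}\varpi(x,u_v;n).\tag{S.16}$$

*Lower bounds on the times.* Let $E=\{\Phi_\delta\le\ell'\}$ be compact in $\Omega$, with $\ell'>0$, and let $a>0$. By (F3), choose $u$ within $a$ of $\Phi_\delta$ near $E$, and strict outside the neighborhood $\{\Phi_\delta<a\}$ of $x_0$. For large $M$, (S.16) gives $\mathcal L\,\Xi\le CMe^{2aM}$ on $E$. Dynkin's formula then bounds the probability of leaving $E$ by time $t$ by

$$CM(1+t)\,e^{-M(\ell'-3a)} .$$

By Lemma 4, used with a smaller value of $\eta$, this applies to $\ell'=\Delta_\delta-\eta\delta^2/2$ and to $\ell'=\Phi_c-\eta\delta^2/2$. Both lower bounds follow.

*Upper bounds on the times.* We use the following form of the averaging principle. Solving the Poisson equation for the fast chain writes $x(t)$, minus the integral of its averaged drift, as a martingale with quadratic variation $O(1/M)$ plus an error $O(1/M)$. By the inequalities of Doob and Gronwall, the process follows the averaged flow on bounded time intervals, uniformly in the initial state. In particular, from any state it enters a given neighborhood of $x_0$ within a fixed time, with probability tending to one.

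Let $O\subset\Omega$ be open, and let $a>0$. There is a piecewise smooth path $\gamma$ from $x_0$ to $O$, of finite duration, with a piecewise smooth momentum $\mathbf p(t)$ such that

$$\dot\gamma=\nabla_{\mathbf p}\mathcal H_\delta(\gamma,\mathbf p),\qquad\int(\mathbf p\cdot\dot\gamma-\mathcal H_\delta)\,dt\le\inf_O\Phi_\delta+a .$$

To construct it, first move a short distance from $x_0$ in unit time, which requires only a small momentum. Then follow a nearly optimal polygon that avoids $x_0$. On the polygon, take $\mathbf p$ to be the maximizer in the definition of $\sigma_\delta$, and reparametrize.

On each smooth piece, change measure using the exponential martingale of

$$\Xi=e^{M\mathbf p(t)\cdot(x-\gamma(t))}\,\varpi(x,p(t);n).$$

The K$^+$ rates are multiplied by $e^{\pm q}(1+O(1/M))$, and the Na$^+$ rates are multiplied by ratios of entries of $\varpi$. By first-order perturbation of the eigenvalue $H$, the new averaged drift is $\nabla_{\mathbf p}\mathcal H_\delta(x,\mathbf p(t))$. So under the new measure, a process that starts near $\gamma$ stays in a thin tube about it with probability tending to one. On a thin enough tube, (S.16) shows that the density of the new measure is at most $\exp\big(M[\int(\mathbf p\cdot\dot\gamma-\mathcal H_\delta)\,dt+a]\big)$.

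Hence, from any state, the original process hits $O$ within a fixed time with probability at least $\exp(-M[\inf_O\Phi_\delta+3a])$. By the Markov property, it hits $O$ before time $\exp(M[\inf_O\Phi_\delta+4a])$ with probability tending to one. Taking $O=\Omega\cap\{v>v_s\}$ and $O=\{\Phi_\delta>\Phi_c\}$ gives the two upper bounds. ∎

## Supplementary: Several slow variables

Consider a conductance model in which the activation gates form a fast irreducible Markov chain, while the inactivation and K$^+$ gates form large slow populations. Its Hamiltonian has the form (2). The function $H$ is a principal eigenvalue, and $h$ is a sum of exponentials over the slow transitions. Assumption (A1) holds where all slow states are occupied and the current can take both signs. The FitzHugh–Nagumo model with white noise in both variables also satisfies (A1). The following result supplies (A3) and (A4) in any dimension when the slow noise is weak compared with the fast noise.

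**Proposition.** *Assume (A1) and (A2). Suppose that the fibre of $\mathcal R$ over $w_0$ ends on the right at a point of $\Omega$ where $f_v>0$ and $k\ne0$. Suppose also that $U(\cdot,w_0)$ exceeds $B(w_0)$ somewhere to the left of $v_r(w_0)$. Replace $H(x,p)$ by $\rho H(x,p/\rho)$. Then for all small $\rho>0$, (A3) and (A4) hold, and every $w$ with $\Psi(w)\le\Delta$ is regular.*

*Proof.* The replacement leaves $f$ and $\Psi$ unchanged and multiplies $U$ and $B$ by $\rho$. We showed above that $\Psi$ is smooth near $w_0$, has a nondegenerate minimum there, and is bounded below by a positive constant elsewhere. So for small $\rho$, the function $\Psi+\rho B$ is strictly convex near $w_0$. It has a unique nondegenerate minimum there, at a point $w_*\to w_0$, with value $\Delta\le\rho B(w_0)$.

The set $\{\Psi\le\Delta\}$ shrinks to $w_0$, so all of its points are regular, and $k(x_*)\ne0$ by continuity. Over this set, the hypothesis on $U$ closes the well on the left. On the right, $G>\Delta$ on the threshold sheet except at $x_*$. Hence $\mathcal K$ is compact. ∎

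## References

[1] J. A. White, J. T. Rubinstein and A. R. Kay, Trends Neurosci. **23**, 131 (2000).

[2] R. FitzHugh, Bull. Math. Biophys. **17**, 257 (1955).

[3] C. C. Chow and J. A. White, Biophys. J. **71**, 3013 (1996).

[4] J. P. Keener and J. M. Newby, Phys. Rev. E **84**, 011918 (2011).

[5] B. Lindner and L. Schimansky-Geier, Phys. Rev. E **60**, 7270 (1999).

[6] J. M. Newby, P. C. Bressloff and J. P. Keener, Phys. Rev. Lett. **111**, 128101 (2013); arXiv:1304.6952.

[7] J. M. Newby, SIAM J. Appl. Dyn. Syst. **13**, 1756 (2014); arXiv:1406.2914.

[8] I. A. Khovanov, A. V. Polovinkin, D. G. Luchinsky and P. V. E. McClintock, Phys. Rev. E **87**, 032116 (2013).

[9] Z. Chen, J. Zhu and X. Liu, Proc. R. Soc. A **473**, 20170058 (2017).

[10] M. I. Dykman, M. M. Millonas and V. N. Smelyanskiy, Phys. Lett. A **195**, 53 (1994).

[11] R. S. Maier and D. L. Stein, J. Stat. Phys. **83**, 291 (1996).

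[12] R. Börner, R. Deeley, R. Römer, T. Grafke, V. Lucarini and U. Feudel, *Saddle avoidance of noise-induced transitions in multiscale systems*, arXiv:2311.10231.

[13] S. Wiggins, *Rare fluctuations from normally hyperbolic invariant manifolds*, arXiv:2608.19814.

[14] N. Agmon and J. J. Hopfield, J. Chem. Phys. **78**, 6947 (1983).

[15] M. I. Dykman and D. Ryvkine, *Activated escape of periodically modulated systems*, arXiv:cond-mat/0504450; D. Ryvkine and M. I. Dykman, *Pathways of activated escape in periodically modulated systems*, arXiv:cond-mat/0608366.

[16] P. C. Bressloff and O. Faugeras, *On the Hamiltonian structure of large deviations in stochastic hybrid systems*, arXiv:1410.2152.

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 2nd ed. (Springer, 1998).

[18] M. Heymann and E. Vanden-Eijnden, Commun. Pure Appl. Math. **61**, 1052 (2008).

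[19] M. V. Day and T. A. Darden, Appl. Math. Optim. **13**, 259 (1985).

[20] A. Fathi and A. Siconolfi, Calc. Var. Partial Differential Equations **22**, 185 (2005).

[21] N. Fenichel, J. Differential Equations **31**, 53 (1979).
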